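# Global convergence of a derivative-free projection method with the full-memory DFP updating formula for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal et al. proved the convergence of a projection method for convex constrained monotone equations in which the Davidon–Fletcher–Powell (DFP) matrix is reset at every iteration and a multiple of the identity is added to force descent. In this paper, both devices are removed. For every monotone, locally Lipschitz mapping with a feasible zero, the iterates converge to a solution when the DFP matrix is never reset, or is reset at arbitrary iterations. No bound or angle test is imposed on the matrices. The shift of the secant vector is retained, and updates with memory use the step taken before the projection onto the feasible set. A planar example shows that the step taken after the projection can fail. At a solution with a symmetric positive definite, Hölder continuous Jacobian, suitable parameters give the superlinear rate $(C/k)^{k/6}$. For boundary solutions, this rate is obtained through a penalized mapping.

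**Keywords:** DFP method; monotone equations; hyperplane projection; global convergence; superlinear convergence

**Mathematics Subject Classification:** 65H10, 90C53, 90C56

## 1. Introduction

Throughout, $U\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. A mapping $P:\mathbb R^n\to\mathbb R^n$ is monotone if $(u-v)^T(P(u)-P(v))\ge0$ for all $u,v$. We study the problem
$$P(u)=0,\qquad u\in U, \tag{1.1}$$
under the following standing assumption.

**Assumption A.** The mapping $P$ is monotone and locally Lipschitz continuous on $\mathbb R^n$, and the solution set $S$ of (1.1) is nonempty.

Quasi–Newton methods for (1.1) search along $-W_kP(u_k)$ and are often globalized by the hyperplane projection of Solodov and Svaiter [1]. Zhou and Li [2] proved global convergence of such a method with the BFGS formula, for $U=\mathbb R^n$ and Lipschitz $P$. Their proof rests on a self-correcting property of BFGS due to Byrd and Nocedal [3].

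The DFP formula is harder to control. In minimization, it is the one member of the restricted Broyden class left out of the theorem of Byrd, Nocedal and Yuan [4]. Yuan [5] proved its convergence under additional conditions on the iterates. Recently, Liu et al. [6] showed that it can fail on a uniformly convex function under the strong Wolfe conditions.

For (1.1), Awwal et al. [7] proposed the DFDFP method, which applies one DFP update to a multiple of the identity and adds a further multiple of the identity to the result. Their main theorem [7, Theorem 2.6] gives convergence for monotone Lipschitz mappings. Ullah et al. [8] later studied another scaled memoryless DFP method. The general framework in [9] needs only continuity and monotonicity, but it requires sufficient descent and a direction bounded by a constant multiple of the residual. These bounds are not known in advance for DFP matrices with memory. Jiang and Mokhtari [10] obtained global rates for smooth unconstrained monotone equations, including $(C/k)^{k/2}$ for the squared error in the strongly monotone case. They replace the classical formulas by an online learning update whose matrices are kept in a bounded set.

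To our knowledge, convergence under Assumption A has not been established for DFP matrices with unlimited memory. The contributions of this paper are as follows.

- Convergence is proved with no resets, or with any pattern of resets, and with or without the added identity term, when updates with memory use the unprojected step (Theorem 2.6). This contains [7, Theorem 2.6].
- The projected step of [7] may also be used with memory if $S$ meets the interior of $U$, or if $P$ is strictly monotone or a gradient (Theorem 2.7). Under Assumption A alone, it can fail (Proposition 4.1).
- With specific parameters, the method is R-superlinear at an interior solution with a symmetric positive definite, Hölder continuous Jacobian (Theorem 3.3). A penalized version covers boundary solutions (Corollary 3.4).

Section 2 presents the method and its global convergence. Section 3 treats the rate of convergence, Section 4 gives the counterexample, and Section 5 concludes.

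## 2. Proposed method and its global convergence results

For $M\succ0$ and $s^T\gamma>0$, the DFP formula is
$$\mathcal D(M;s,\gamma):=M+\frac{ss^T}{s^T\gamma}-\frac{M\gamma\gamma^TM}{\gamma^TM\gamma}.$$
This matrix is positive definite with determinant $(s^T\gamma/\gamma^TM\gamma)\det M$; see [11]. By the Cauchy–Schwarz inequality,
$$\frac{ss^T}{s^T\gamma}\preceq\mathcal D(M;s,\gamma)\preceq M+\frac{ss^T}{s^T\gamma}. \tag{2.1}$$

**Definition 2.1.** *The projection $\Gamma_U(z)$ is the point of $U$ nearest to $z$.*

The mappings $\Gamma_U$ and $I-\Gamma_U$ are nonexpansive, and
$$(z-\Gamma_U(z))^T(w-\Gamma_U(z))\le0\quad\text{for all }w\in U. \tag{2.2}$$

**Algorithm 1: DFP projection method with memory.**

**Input:** $u_0\in U$, $W_0\succ0$, $\rho\in(0,1)$, $\ell\in(0,2)$, $\sigma,\kappa>0$, $h\ge1$, $\alpha\ge0$, $0<\underline c\le\bar c$ and $\{\xi_k\}\subset[0,1]$. Set $\tau_0=0$ and $k=0$.

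**Step 1:** If $P(u_k)=0$, stop.

**Step 2:** Set $q_k:=-(W_k+\alpha\tau_kI)P(u_k)$.

**Step 3:** Set $v_k:=u_k+t_kq_k$, where $t_k$ is the largest $t\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ such that $P(u_k+tq_k)\ne0$ and
$$-P(u_k+tq_k)^Tq_k\ge\sigma t\left(\|P(u_k+tq_k)\|^{1/h}+\xi_k\right)\|q_k\|^2. \tag{2.3}$$

**Step 4:** Set
$$z_k:=u_k-\ell\,\frac{P(v_k)^T(u_k-v_k)}{\|P(v_k)\|^2}P(v_k),\qquad u_{k+1}:=\Gamma_U(z_k).$$

**Step 5:** Choose $c_k$ with $\underline c\min\{1,\|P(u_k)\|\}\le c_k\le\bar c$, and one of three types of update:

- **(M)** memory: $s_k:=z_k-u_k$ and $M_k:=W_k$;
- **(M′)** memory with the projected step: $s_k:=u_{k+1}-u_k$ and $M_k:=W_k$;
- **(R)** reset: $s_k:=u_{k+1}-u_k$ and $M_k:=\tau_{k+1}I$.

In each case,
$$\gamma_k:=P(u_k+s_k)-P(u_k)+c_ks_k,\qquad\tau_{k+1}:=\frac{\|s_k\|^2}{s_k^T\gamma_k},\qquad W_{k+1}:=\mathcal D(M_k;s_k,\gamma_k).$$
Increase $k$ by one and return to Step 1.

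**Remark 2.2.** *Every infinite run of DFDFP [7] is a run of Algorithm 1 with $W_0=I$, $\alpha>0$, $\xi_k=0$, constant $c_k$ and type (R) throughout. The case of main interest here is $\alpha=0$ with type (M) throughout. Types (M) and (M′) coincide when $z_k\in U$. Otherwise, type (M) costs one more evaluation of $P$. The shift $c_ks_k$ follows [2, 7] and goes back to Li and Fukushima [12]. Positive $\xi_k$ are needed only in Section 3.*

We consider only runs that do not stop. The letters $a$ and $C$ denote positive constants that may depend on the run but not on $k$, and may change from line to line. Write $\hat w=w/\|w\|$, and recall that
$$\|\hat w-\hat y\|\le2\|w-y\|/\|w\|. \tag{2.4}$$
Put $g_k=P(u_k)$, $p_k=P(v_k)$ and
$$r_k=\|v_k-u_k\|,\quad x_k=\frac{r_k}{\|g_k\|},\quad d_k=\hat p_k^T(u_k-v_k),\quad\phi_k=\hat g_k^T(W_k+\alpha\tau_kI)\hat g_k.$$
Thus $z_k=u_k-\ell d_k\hat p_k$ and $d_k\le r_k$. The first lemma is the usual separation argument of [1, 7], except that no bound on $q_k$ is available.

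**Lemma 2.3.** *Algorithm 1 is well defined. For every $u^*\in S$, we have $\hat p_k^T(v_k-u^*)\ge0$ and*
$$\|u_{k+1}-u^*\|^2\le\|z_k-u^*\|^2=\|u_k-u^*\|^2-\ell(2-\ell)d_k^2-2\ell d_k\,\hat p_k^T(v_k-u^*). \tag{2.5}$$
*Moreover, $d_k\ge ar_k^2$ and $\sum_kr_k^4<\infty$.*

*Proof.* If $W_k\succ0$, then $g_k^Tq_k<0$. By continuity, the line search ends, and it gives $d_k>0$. Monotonicity gives $p_k^T(v_k-u^*)\ge0$, and expanding the square gives (2.5). In particular $u_{k+1}\ne u_k$, so $s_k\neq0$ for each type. Hence $s_k^T\gamma_k\ge c_k\|s_k\|^2>0$ and $W_{k+1}\succ0$.

Let $D=\|u_0-u^*\|$. By (2.5), $\|u_k-u^*\|\le D$, so $\{g_k\}$ is bounded. By (2.3) and monotonicity,
$$\sigma\|p_k\|^{1/h}r_k^2\le p_k^T(u_k-v_k)\le\min\{\|g_k\|r_k,\ \|p_k\|D\}.$$
If $\|p_k\|\ge1$, this gives $r_k\le\|g_k\|/\sigma$. Otherwise it gives $r_k^2\le D/\sigma$. Therefore $\{v_k\}$ and $\{p_k\}$ are bounded, and $d_k\ge\sigma\|p_k\|^{1/h-1}r_k^2\ge ar_k^2$. Finally, (2.5) gives $\sum_kd_k^2<\infty$. □

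Let $L>0$ be a Lipschitz constant of $P$ on a closed ball containing all the points $u_k$, $v_k$, $z_k$ and $u_k+\rho^{-1}t_kq_k$. With $\underline\tau:=1/(L+\bar c)$, we have
$$\|\gamma_k\|\le\|s_k\|/\underline\tau,\qquad\underline\tau\le\tau_{k+1}\le1/c_k. \tag{2.6}$$
Whenever $\bar\tau:=\sup_k\tau_k$ is finite, define
$$\Lambda_k:=\max\{\|W_k\|_F,\ 1+(\alpha+2\sqrt n)\bar\tau\},$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.4.** *Suppose that $\bar\tau<\infty$.*

*(i) For every type, $\phi_{k+1}\ge\underline\tau\,\max\{0,|\hat s_k^T\hat p_k|-12Lx_k\}^2$. For type (R), $\phi_{k+1}\ge\underline\tau^3/(2\bar\tau^2)$.*

*(ii) For every $\phi_*>0$, there is $C$ such that $\phi_k\ge\phi_*$ implies $\phi_k\le C\Lambda_kx_k^2$.*

*Proof.* (i) For the first claim we may assume $x_k\le1/(2L)$, so that $\|p_k\|\ge\|g_k\|/2$. Since $\|u_{k+1}-v_k\|\le3r_k$, inequality (2.4) gives $\|\hat g_{k+1}-\hat p_k\|\le12Lx_k$. By (2.1), $\phi_{k+1}\ge\tau_{k+1}(\hat s_k^T\hat g_{k+1})^2$, and the claim follows.

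For type (R), $W_{k+1}=\tau_{k+1}(I+\hat s_k\hat s_k^T-\hat\gamma_k\hat\gamma_k^T)$. Here
$$\|\hat s_k\hat s_k^T-\hat\gamma_k\hat\gamma_k^T\|=\sqrt{1-(\hat s_k^T\hat\gamma_k)^2}\le1-\tfrac12(\hat s_k^T\hat\gamma_k)^2,$$
and $\hat s_k^T\hat\gamma_k\ge\underline\tau/\bar\tau$ by (2.6). This proves the second claim.

(ii) Since $\|W_k+\alpha\tau_kI\|\le2\Lambda_k$, we have
$$\phi_k\|g_k\|\le\|q_k\|\le\sqrt{2\Lambda_k\phi_k}\,\|g_k\|.$$
If $t_k=\kappa$, then $x_k^2\ge\kappa^2\phi_*\phi_k$, which suffices because $\Lambda_k\ge1$. Otherwise $t'=t_k/\rho$ was rejected, so $-P(u_k+t'q_k)^Tq_k\le Ct'\|q_k\|^2$. Lipschitz continuity then yields
$$\phi_k\|g_k\|^2=-g_k^Tq_k\le Cr_k\|q_k\|\le Cx_k\sqrt{\Lambda_k\phi_k}\,\|g_k\|^2,$$
which proves (ii). □

The next lemma is the key estimate. Since $s_k$ is nearly parallel to the residual, the growth of $W_k$ is controlled by the quantities that also control the step length.

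**Lemma 2.5.** *Suppose that $\bar\tau<\infty$. For type (R), $\Lambda_{k+1}\le\Lambda_k$. For types (M) and (M′), $\Lambda_{k+1}\le\Lambda_k+\bar\tau$ and*
$$\Lambda_{k+1}^2\le\Lambda_k^2+C\left(1+\phi_k+\Lambda_kx_k^2+\Lambda_k\|\hat s_k+\hat p_k\|^2\right). \tag{2.7}$$
*For type (M), $\hat s_k=-\hat p_k$, so the last term vanishes.*

*Proof.* After a reset, $\|W_{k+1}\|_F\le2\sqrt n\,\bar\tau$. For the other types, (2.1) gives $0\preceq W_{k+1}\preceq W_k+\bar\tau\hat s_k\hat s_k^T$. The Frobenius norm is monotone on positive semidefinite matrices. Hence $\|W_{k+1}\|_F\le\|W_k\|_F+\bar\tau$ and
$$\|W_{k+1}\|_F^2\le\|W_k\|_F^2+2\bar\tau\,\hat s_k^TW_k\hat s_k+\bar\tau^2.$$
Write $\hat s_k=-\hat g_k+(\hat g_k-\hat p_k)+(\hat p_k+\hat s_k)$. By (2.4), $\|\hat g_k-\hat p_k\|\le2Lx_k$. Thus
$$\hat s_k^TW_k\hat s_k\le3\left(\phi_k+4L^2\Lambda_kx_k^2+\Lambda_k\|\hat s_k+\hat p_k\|^2\right),$$
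and (2.7) follows. □

**Theorem 2.6.** *Let Assumption A hold, and let the updates be of types (M) and (R) in any order. Then $\{u_k\}$ converges to a point of $S$. In particular, this holds with $\alpha=0$ and no resets.*

*Proof.* Suppose that
$$\|g_k\|\ge b>0\quad\text{for all }k. \tag{2.8}$$
Then $c_k$ is bounded away from zero, so $\bar\tau<\infty$ by (2.6). Lemma 2.3 gives $\sum_kx_k^4<\infty$, and in particular $x_k\to0$. By Lemma 2.4(i), $\phi_k$ is bounded away from zero. Lemma 2.4(ii) then gives
$$1+\phi_k\le C\Lambda_kx_k^2. \tag{2.9}$$
We insert (2.9) into Lemma 2.5, and then use $1\le C\Lambda_kx_k^2$ once more:
$$\Lambda_{k+1}^2\le\Lambda_k^2+C\Lambda_kx_k^2\le\Lambda_k^2\,(1+Cx_k^4). \tag{2.10}$$
The product $\prod_k(1+Cx_k^4)$ converges, so $\{\Lambda_k\}$ is bounded. Since $x_k\to0$, this contradicts (2.9).

Hence $\liminf_k\|g_k\|=0$, and the bounded sequence $\{u_k\}\subset U$ has an accumulation point $u^*\in S$. By (2.5), $\|u_k-u^*\|$ is nonincreasing, so $u_k\to u^*$. □

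There is no conflict with the counterexample in [6], where both the iterate and the secant step follow the search direction $q_k$.

**Theorem 2.7.** *Let Assumption A hold, and suppose that some $u^*\in S$ satisfies one of the following conditions:*

*(a) $P(u)^T(u-u^*)>0$ for all $u\in U\setminus S$;*

*(b) $u^*\in\operatorname{int}U$.*

*Then $\{u_k\}$ converges to a point of $S$ for any sequence of types (M), (M′) and (R).*

Condition (a) holds if $P$ is strictly monotone. It also holds if $P=\nabla f$ with $f$ convex, since then $P(u)^T(u-u^*)\ge f(u)-\min f$.

*Proof.* It suffices to refute (2.8). Under (2.8), we again have $\bar\tau<\infty$ and $\sum_kx_k^4<\infty$. Put $e_k=u_k-u^*$, $D=\|e_0\|$ and $\pi_k=z_k-u_{k+1}$. For type (M′), $\pi_k=-\ell d_k\hat p_k-s_k$, and (2.2) with $w=u_k$ gives
$$|\hat s_k^T\hat p_k|\ge\|s_k\|/(\ell d_k). \tag{2.11}$$

(a) The closure of $\{u_k\}$ is a compact subset of $U\setminus S$, so $\hat g_k^Te_k\ge2m$ for some $m>0$. Since $x_k\to0$, both $\hat p_k^T(v_k-u^*)$ and $\hat p_k^Te_{k+1}$ are at least $m$ for large $k$. By (2.5), $\sum_kd_k<\infty$, and hence $\sum_kx_k^2<\infty$.

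For type (M′) and large $k$, (2.2) with $w=u^*$ gives $\ell d_km\le-s_k^Te_{k+1}\le D\|s_k\|$. By (2.11) and Lemma 2.4, inequality (2.9) holds. Lemma 2.5 gives $\Lambda_k\le C(k+1)$. Thus $x_k^2\ge a/(k+1)$, a contradiction.

(b) Let $U$ contain the closed ball of radius $\varepsilon>0$ about $u^*$. Then (2.2) gives $\varepsilon\|\pi_k\|\le\pi_k^Te_{k+1}$. Consequently,
$$\|e_k\|^2\ge\|e_{k+1}+\pi_k\|^2\ge\|e_{k+1}\|^2+2\varepsilon\|\pi_k\|,$$
so $\sum_k\|\pi_k\|<\infty$.

For type (M′), the inequality $\hat p_k^Te_k\ge0$ gives $\pi_k^Te_{k+1}\le(\ell d_k+D)\|s_k\|$. Hence $\ell d_k\le\|s_k\|+\|\pi_k\|\le C\|s_k\|$. By (2.11) and Lemma 2.4, inequality (2.9) holds again, and so $d_k\ge ax_k^2\ge a/\Lambda_k$. By (2.4), for type (M′),
$$\|\hat s_k+\hat p_k\|^2\le2\|\hat s_k+\hat p_k\|\le\frac{4\|\pi_k\|}{\ell d_k}\le C\Lambda_k\|\pi_k\|.$$
In place of (2.10), we obtain $\Lambda_{k+1}^2\le\Lambda_k^2(1+Cx_k^4+C\|\pi_k\|)$ for all three types. Thus $\{\Lambda_k\}$ is bounded, contradicting (2.9). □

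## 3. Rate of convergence

In this section, all updates are of type (M). The first estimate needs neither differentiability nor symmetry.

**Lemma 3.1.** *Suppose that $P$ is strongly monotone near some $u^*\in S$, and that $\{\xi_k\}$ is positive and nonincreasing. Then $\bar\tau<\infty$ and, for large $k$,*
$$\|u_{k+1}-u^*\|^2\le(1-a\xi_kx_k^2)\|u_k-u^*\|^2,\qquad\|u_k-u^*\|\le Ce^{-a\xi_k\sqrt k}. \tag{3.1}$$

*Proof.* Let $\mu$ be the local modulus of strong monotonicity. Monotonicity along rays from $u^*$ shows that $u^*$ is the only zero of $P$. By Theorem 2.6 and Lemma 2.3, $u_k,v_k,z_k\to u^*$. For large $k$, we therefore have $\tau_k\le1/\mu$ and
$$d_k\hat p_k^T(v_k-u^*)\ge\frac{\mu}{L^2}d_k\|p_k\|\ge\frac{\mu\sigma}{L^2}\xi_kr_k^2\ge\frac{\mu^3\sigma}{L^2}\xi_kx_k^2\|u_k-u^*\|^2.$$
With (2.5), this proves the first inequality.

Take $\phi_*=\underline\tau/4$ in Lemma 2.4. For each $k$, either $x_k\ge1/(24L)$ or $\phi_{k+1}\ge\phi_*$. Also, $\phi_k\le\phi_*+C\Lambda_kx_k^2$. Hence Lemmas 2.4 and 2.5 give
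$$x_k^2+x_{k+1}^2\ge a/\Lambda_{k+1},\qquad\Lambda_{k+1}^2\le\Lambda_k^2+C(1+\Lambda_kx_k^2).$$
For $N\ge1$, let $X_N=\sum_{k\le N}x_k^2$ and $Y_N=\max_{k\le N}\Lambda_k$. Summation gives $X_NY_N\ge aN$ and $Y_N^2\le C(N+X_NY_N)$. It follows that $Y_N\le CX_N$, and so $X_N\ge a\sqrt N$. Iterating the first inequality in (3.1) proves the second. □

**Assumption B.** There are $u^*\in S$, a symmetric matrix $J\succ0$, $\nu\in(0,1]$ and $L_1\ge0$ such that, for $u,v$ near $u^*$,
$$\|P(u)-P(v)-J(u-v)\|\le L_1\max\{\|u-u^*\|,\|v-u^*\|\}^\nu\|u-v\|.$$

This holds if $P'$ is Hölder continuous near $u^*$ and $P'(u^*)$ is symmetric positive definite. We use the parameters
$$\alpha=0,\quad\kappa=\ell=1,\quad\xi_k=(k+1)^{-1/6},\quad c_k=c\left(\xi_k+\min\{1,\|g_k\|\}\right),\quad c>\sigma. \tag{3.2}$$
As in the regularized Newton method of [1], the shift serves to align $P(v_k)$ with $u_k-v_k$.

Translate so that $u^*=0$, and put
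$$\eta_k=\|u_k\|^\nu,\qquad A_k=J+c\xi_kI,\qquad B_k=W_k^{-1},\qquad E_k=B_k-A_k.$$
Assumption B implies local strong monotonicity. Lemma 3.1 and $\|z_k\|\le\|u_k\|$ therefore give, for large $k$,
$$\eta_k\le Ce^{-ak^{1/3}},\qquad\|\gamma_k-A_ks_k\|\le C\eta_k\|s_k\|. \tag{3.3}$$
The next lemma applies the trace–determinant argument of [3] to $W_k$, with a moving target.

**Lemma 3.2.** *Under Assumption B and (3.2), the sequences $\{W_k\}$ and $\{B_k\}$ are bounded, and $\epsilon_k:=\|E_k\hat s_k\|+\|E_{k+1}-E_k\|$ is square summable.*

*Proof.* Let $\Psi_k=\operatorname{tr}(A_kW_k)-\ln\det W_k$. For large $k$, drop the index and set
$$\beta=\gamma^TA^{-1}\gamma,\qquad m=\frac{\gamma^TW\gamma}{\beta},\qquad\chi=\frac{\|A^{1/2}(W\gamma-mA^{-1}\gamma)\|^2}{\beta}=\frac{\gamma^TWAW\gamma}{\beta}-m^2.$$
By (3.3), both $s^TAs/s^T\gamma$ and $\beta/s^T\gamma$ equal $1+O(\eta_k)$. Since $A_{k+1}\preceq A_k$,
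$$\Psi_{k+1}-\Psi_k\le\frac{s^TAs}{s^T\gamma}-\frac{\gamma^TWAW\gamma}{\gamma^TW\gamma}+\ln\frac{\gamma^TW\gamma}{s^T\gamma}\le-(m-1-\ln m)-\frac\chi m+C\eta_k.$$
Thus $\Psi_k$ is bounded above. As $A_k\succeq J\succ0$, the eigenvalues of $W_k$ stay in a compact subset of $(0,\infty)$, and so does $m_k$. Summation now gives $\sum_k\left((m_k-1)^2+\chi_k\right)<\infty$.

We have $\|A^{1/2}(W\gamma-A^{-1}\gamma)\|^2=\beta\left((m-1)^2+\chi\right)$. With (3.3), this shows that $\|f_k\|/\|s_k\|$ is square summable, where $f_k=\gamma_k-B_ks_k$. Hence $\|E_k\hat s_k\|$ is square summable. The inverse form of the DFP formula [11] is
$$B_{k+1}=B+\frac{f\gamma^T+\gamma f^T}{s^T\gamma}-\frac{f^Ts}{(s^T\gamma)^2}\gamma\gamma^T.$$
It gives $\|E_{k+1}-E_k\|\le C\|f_k\|/\|s_k\|+c(\xi_k-\xi_{k+1})$, which is also square summable. □

**Theorem 3.3.** *Let Assumptions A and B hold with $u^*\in\operatorname{int}U$. Use the parameters (3.2) and updates of type (M). Then, for every $u_0\in U$ and $W_0\succ0$, there is $C$ such that*
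$$\|u_k-u^*\|\le(C/k)^{k/6},\qquad k\ge1.$$

*Proof.* Take $k\ge k_0$ with $k_0$ large, so that $u_{k+1}=z_k=u_k+s_k$. Put
$$\theta_k=\|u_{k+1}\|/\|u_k\|,\qquad\zeta_k=\|E_k\hat u_k\|,\qquad\delta_k=\zeta_k+\epsilon_k+\eta_k.$$

*Step 1: the sum of the $\delta_k$.* By Lemmas 3.2 and 2.4(ii), $x_k\ge a$. Hence (3.1) gives $\theta_k\le1-a\xi_k$. By (2.5), $\|s_k\|=d_k\le\|u_k\|$. The identity
$$E_ku_k=E_{k+1}u_{k+1}-(E_{k+1}-E_k)u_{k+1}-E_ks_k$$
therefore gives $\zeta_k\le\theta_k\zeta_{k+1}+\epsilon_k$, and so
$$a\xi_k\zeta_{k+1}\le\zeta_{k+1}-\zeta_k+\epsilon_k.$$
The sequence $\{\zeta_k\}$ is bounded, and $\sum_{k\le N}\epsilon_k\le C\sqrt N$. Summation yields
$$\sum_{k=k_0}^N\delta_k\le C\sqrt N/\xi_N\le CN^{2/3}. \tag{3.4}$$

*Step 2: one iteration.* We claim that
$$\theta_k\le C(\xi_k+\delta_k/\xi_k). \tag{3.5}$$
Since $\theta_k\le1$, it suffices to treat the case $\delta_k\le a_0\xi_k$, where $a_0\in(0,1]$ is fixed below. Drop the index. The implied constants in this step do not depend on $a_0$.

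Consider the unit trial point $v=u+q$, and let $p=P(v)$. Then
$$Bv=Bu-P(u)=c\xi u+O(\delta)\|u\|,$$
so $\|v\|+\|p\|\le C\xi\|u\|$. Since $p=Jv+O(\eta)\|u\|$ and $J=B-c\xi I-E$, we obtain
$$w:=p-c\xi u=-Ev+O(\delta+\xi^2)\|u\|. \tag{3.6}$$
The matrix $E$ is symmetric and $\|Eu\|\le\delta\|u\|$. Thus
$$-p^Tq=p^T(u-v)=\left(c\xi+O(\delta+\xi^2)\right)\|u\|^2.$$
By (3.3), $\|p\|^{1/h}=O(\xi^2)$, so the right side of (2.3) at $t=1$ equals $(\sigma\xi+O(\xi^2))\|u\|^2$. As $c>\sigma$, the unit step is accepted if $a_0$ is small and $k_0$ is large.

It follows that $s$ is parallel to $p$, so $\|Ep\|\le\delta\|p\|$ and $\|Ew\|\le C\delta\xi\|u\|$. Taking the inner product of (3.6) with $w$ gives
$$\|w\|^2\le C\delta\xi^2\|u\|^2+C(\delta+\xi^2)\|u\|\|w\|.$$
Hence $\|w\|\le C(\delta+\xi^2)\|u\|$. Finally,
$$u_{k+1}=(I-\hat p\hat p^T)u+\hat p\hat p^Tv=-\frac{(I-\hat p\hat p^T)w}{c\xi}+\hat p\hat p^Tv,$$
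which proves (3.5).

*Step 3: conclusion.* By (3.4) and (3.5), $\sum_{k=k_0}^{N-1}\theta_k\le CN^{5/6}$. For $N\ge2k_0$, the arithmetic–geometric mean inequality gives
$$\|u_N\|\le\|u_{k_0}\|\left(CN^{-1/6}\right)^{N-k_0}.$$
Enlarging $C$ completes the proof. □

**Corollary 3.4.** *Let Assumption A hold. Put $Q=I-\Gamma_U$ and $F(u)=P(u)+\|Q(u)\|Q(u)$. Apply Algorithm 1 to $F$ with feasible set $\mathbb R^n$, parameters (3.2) and updates of type (M). Then $\Gamma_U(u_k)$ converges to a point of $S$. If Assumption B also holds, then $\|\Gamma_U(u_k)-u^*\|\le(C/k)^{k/6}$, even when $u^*$ is on the boundary of $U$.*

*Proof.* The added term is the gradient of the convex function $\frac13\operatorname{dist}(\cdot,U)^3$, so $F$ is monotone. Moreover,
$$\big\|\,\|Q(u)\|Q(u)-\|Q(v)\|Q(v)\big\|\le(\|Q(u)\|+\|Q(v)\|)\|u-v\|,$$
and $\|Q(u)\|\le\|u-u^*\|$ for $u^*\in S$. Thus $F$ is locally Lipschitz and inherits Assumption B with the same $J$. By (2.2), $F(u)^T(u-u^*)\ge\|Q(u)\|^3$, so the zero set of $F$ is exactly $S$. Theorems 2.6 and 3.3 and the nonexpansiveness of $\Gamma_U$ give the result. □

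## 4. A problem on which the projected secant step fails

We now show that type (M′) cannot be admitted in Theorem 2.6.

**Proposition 4.1.** *Let $U=\mathbb R\times\{0\}$, $\alpha=\xi_k=0$, $c_k=\kappa=\ell=1$ and $\sigma\le1/2$. There are a monotone Lipschitz mapping $P:\mathbb R^2\to\mathbb R^2$ with $S\ne\emptyset$, a point $u_0\in U$ and a matrix $W_0\succ0$ such that Algorithm 1 with updates of type (M′) converges to a point where $\|P\|=1$.*

*Proof.* Let $K$ be the set of 1-Lipschitz functions $\psi$ on $[0,1/50]$ with $\psi(0)=0$. It is a compact convex subset of $C[0,1/50]$. Extend each $\psi\in K$ to $\mathbb R$ by its endpoint values, and define
$$P(y,w)=\big(y_+-w,\ 1+y+w+\psi(y)\big),\qquad y_+=\max\{y,0\}.$$
This mapping is Lipschitz, with $P(-1,0)=0$ and $P(0,0)=(0,1)$. It is monotone, because differences between any two points satisfy
$$\Delta P^T\Delta u\ge(\Delta y_+)^2+(\Delta w)^2-|\Delta y_+||\Delta w|\ge0.$$

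Let $m_k=0$ for even $k$ and $m_k=1$ for odd $k$. Prescribe
$$\omega_k=\frac1{2k+1000},\quad b_k=(-m_k,1)^T,\quad\mathbf e=(1,0)^T,\quad W_k=\omega_kb_kb_k^T+\tfrac12\mathbf e\mathbf e^T.$$
For a given $\psi\in K$, run Steps 1–4 from $u_0=(1/50,0)$ with these matrices, and write $u_k=(y_k,0)$. We first estimate this sequence, and then choose $\psi$ so that Step 5 produces the prescribed matrices.

We claim that $20\omega_k\le y_k\le1/50$. This holds for $k=0$. Assume it for $k$, and drop the index. Then $\lambda:=\omega b^Tg\in[0.98\omega,1.04\omega]$ and $q=(m\lambda-y/2,-\lambda)$. The components of $p=P(u+q)$ satisfy
$$0.5y\le p^{(1)}\le0.604y,\qquad0.998\le p^{(2)}\le1.023.$$
Consequently,
$$0.22y^2+0.97\omega\le-p^Tq\le0.31y^2+1.07\omega,\qquad0.99\le\|p\|^2\le1.05,\qquad\|q\|^2\le y^2/4+\omega.$$
Thus the unit step is accepted, and $y_{k+1}=y+(p^Tq)p^{(1)}/\|p\|^2$ satisfies
$$y(1-\omega-y^2)\le y_{k+1}\le y(1-\omega/3). \tag{4.1}$$
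The left side is increasing in $y$ on $[0,1/50]$. Hence
$$y_{k+1}\ge20\omega(1-1.4\omega)\ge\frac{20\omega}{1+2\omega}=20\omega_{k+1},$$
which proves the claim. Since $\sum_k\omega_k=\infty$, (4.1) also shows that $y_k$ decreases strictly to zero.

Define $T\psi\in K$ to be the function with slope $2m_{k+1}-1$ on $(y_{k+1},y_k)$ for every $k$. Each $y_k$ depends continuously on $\psi$. So if $\psi_j\to\psi$ uniformly, the slopes of $T\psi_j$ converge almost everywhere to those of $T\psi$. By dominated convergence, $T$ is continuous. Schauder's theorem, that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point, gives $\psi=T\psi$.

For this $\psi$, type (M′) gives $s_k=(y_{k+1}-y_k)\mathbf e$ and $\gamma_k=2(y_{k+1}-y_k)(1,m_{k+1})^T$. In two dimensions,
$$W-\frac{W\gamma\gamma^TW}{\gamma^TW\gamma}=\frac{\det W}{\gamma^TW\gamma}\,\gamma^\perp(\gamma^\perp)^T,$$
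where $\gamma^\perp$ is $\gamma$ rotated through a right angle. Since $\det W_k=\omega_k/2$ and $|m_{k+1}-m_k|=1$,
$$\mathcal D(W_k;s_k,\gamma_k)=\frac{\omega_k/2}{\omega_k+1/2}\,b_{k+1}b_{k+1}^T+\tfrac12\mathbf e\mathbf e^T=W_{k+1}.$$
The sequence is therefore a run of Algorithm 1, and it converges to $(0,0)$. □

## 5. Conclusions

The convergence theorem of [7] has been extended from memoryless to full-memory DFP matrices, for monotone and locally Lipschitz mappings with a feasible zero. Neither resets nor an added identity term are needed when the secant step is taken before the projection onto $U$. Keeping the memory costs $O(n^2)$ storage and at most one more evaluation per iteration. Under Assumption B and (3.2), it yields a superlinear rate, directly at interior solutions and through a penalty at boundary solutions. The results are theoretical, and no numerical comparison is claimed. It remains open whether updates of type (M′) always converge under Assumption A when $\alpha>0$.
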